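\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\Rb}{\bar{\mathcal R}}
\newcommand{\E}{\mathbb E}
\newcommand{\pack}{\operatorname{pack}}

\title{A Doubly Logarithmic Approximation Threshold for Pricing and Dispatching Vehicles with Internal States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study joint pricing and dispatch for a fleet in which each vehicle has one of finitely many states, such as a location together with a battery level. Requests arrive as stationary Poisson processes, and each may be served from several states. The chosen assignment determines the vehicle's next state, and every state can be reached from every other. Profits are concave and travel times have general distributions with finite means. When each request can be served from only one state, static pricing is known to earn half of the optimal dynamic profit. We determine what replaces this guarantee in the general model.

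With $m$ feasible assignments and any fleet size, one fixed price per assignment and a state-dependent dispatch rule earn an $\Omega(\log\log\log m/\log\log m)$ fraction of a convex upper bound on the optimal long-run profit. In the worst case, no policy earns a larger fraction of this bound, up to a constant factor. Approximating the optimal profit within any constant is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$, its polynomial-time approximation threshold for piecewise linear profits is $\Theta(\log\log m/\log\log\log m)$.
\end{abstract}

\section{Introduction}

A robotaxi or electric scooter platform makes two decisions when a customer appears: which vehicle to offer, and at what price. The candidates differ in their distance from the customer and in their remaining charge. They also differ afterward, since two vehicles that serve the same trip finish it with different battery levels. The platform therefore controls a closed network in which vehicles in many states compete for the same customers.

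The value of simple policies is well understood when a vehicle's state is its location and customers can only take vehicles at their own location. With $C$ vehicles and $N$ locations, Waserhole and Jost (2016), Banerjee et al.\ (2022), and Benjaafar and Shen (2023) show that static pricing is nearly optimal when $C$ is large relative to $N$. Elmachtoub and Shi (2026) find the exact worst-case ratio for every $C$ and $N$ and show that it always exceeds $1/2$. Their motivation is the regime $N\gg C$, as in a robotaxi service with ten thousand pickup points and fewer than a thousand vehicles.

This regime is also where dispatch matters most. The customer's own location is usually empty, so the vehicle has to come from somewhere else. Recording battery levels makes each state emptier still. The product-form analysis behind the guarantee of $1/2$ no longer applies, because a request ceases to belong to a single queue. Splitting the requests among the states in advance restores the product form, but can lose a polynomial factor (Proposition~\ref{prop:oblivious}). We ask how much of the guarantee survives.

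We answer this question up to constant factors. Our model allows any finite set of vehicle states and any compatibility between states and requests. It assumes stationary Poisson demand, concave profits, a next state determined by the assignment, and a strongly connected state graph. Let $m$ be the number of feasible assignments and put
\[
\psi(m)=\frac{\ln\ln m}{\ln\ln\ln m}.
\]
We show that static prices with state-dependent dispatch earn an $\Omega(1/\psi(m))$ fraction of a convex relaxation, for all fleet sizes, arrival rates, and travel times with finite means (Theorem~\ref{thm:main}). For piecewise linear profits, each decision takes time polynomial in the input size and the fleet size. The relaxation can exceed the optimum by a factor $\Omega(\psi(m))$ (Theorem~\ref{thm:gap}). Nor can a better efficiently computable bound remove this factor: approximating the optimal profit within any constant is NP-hard, and the order $\psi(m)$ is best possible unless NP has algorithms with running time $n^{O(\log\log\log n)}$ (Theorem~\ref{thm:hard}).

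\subsection{Related Literature}

The closest work is Elmachtoub and Shi (2026). Our relaxation extends their use of availabilities and Little's law, and our guarantee, like theirs, reduces to a ratio of normalizing constants. Banerjee et al.\ (2022) allow customers to be redirected to nearby stations and obtain the ratio $C/(C+N-1)$ without travel times. Banerjee et al.\ (2018) and Kanoria and Qian (2024) give state-dependent assignment policies whose losses vanish as the fleet grows in a fixed network. Varma et al.\ (2023) study dispatch and charging of electric fleets as demand grows. These results need a large fleet.

Constant-factor guarantees are known for stationary matching in which matched agents leave (Aouad and Sarita\c{c} 2022, Kessel et al.\ 2022), where a constraint like our availability constraint also appears. Aminian et al.\ (2026) obtain guarantees for reusable products that return unchanged, and they too design a policy from a target stationary distribution. Exact optimal control of closed multiclass networks is EXP-complete (Papadimitriou and Tsitsiklis 1999).

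Several of our tools are borrowed. The policy satisfies partial balance (Whittle 1985, Bonald and Prouti\`ere 2003, Zachary 2007). Its weights come from the value of a proportional fairness program, an idea of Massouli\'e (2007). We bound these weights with a scalar version of the shifting barrier of Batson et al.\ (2012). We use entropy to compare random walks started at adjacent nodes, as in Benjamini et al.\ (2015). Our reduction is in the tradition of hardness results for packing with congestion (Chekuri and Khanna 2004, Chuzhoy et al.\ 2007). The main new ingredient is a rerouting lemma for circulations (Lemma~\ref{lem:reroute}).

\section{Model and Preliminaries}\label{sec:model}

There are $C$ identical vehicles, initially idle. An idle vehicle is in one of the states $[N]=\{1,\dots,N\}$. Requests of each type $k$ in a finite set $\K$ arrive according to independent Poisson processes with rates $\Lambda_k>0$. There is a finite set $\A$ of \emph{assignments}. Assignment $e$ lets an idle vehicle in state $i(e)$ serve a request of type $k(e)$. The vehicle is then busy for an independent travel time with distribution $H_e$ and finite mean $\tau_e\ge0$, after which it is idle in state $j(e)$. Idle vehicles do not change state on their own. We view $e$ as an arc from $i(e)$ to $j(e)$ and assume that the resulting directed multigraph is strongly connected.

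When a request arrives, the platform observes its type. It either declines the request or chooses one assignment, one idle vehicle in the corresponding state, and a price. We describe the price by the probability $q\in[0,1]$ that the customer accepts it. The expected profit of the offer is $r_e(q)$, where $r_e$ is concave and continuous with $r_e(0)=0$. It may be negative. Requests that are not served immediately are lost.

For an electric fleet, a state is a location and a battery level, and a type is an origin and a destination. An assignment exists when the vehicle is close enough and has enough charge. Empty trips and charging sessions are assignments with $r_e(q)=-c_eq$ whose requests are the ticks of a Poisson clock. The clock may be arbitrarily fast, since our bounds do not depend on the rates. When every type has exactly one assignment, we recover the model of Elmachtoub and Shi (2026), with revenue functions that vanish at zero.

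Let $\R^*$ be the supremum, over all nonanticipating policies, of the limit superior of expected profit per unit time. A policy has \emph{static prices} if it uses a single value $q_e$ for each assignment $e$. Its choice of which vehicle to offer, if any, may depend on the system state. Throughout, $m\ge100$ is an upper bound on $|\A|$, so that $N\le m$. We write
\[
\ell=\lceil\log_2m\rceil,\qquad \epsilon=1/\ell\le1/7 .
\]
Constants in asymptotic notation are absolute.

\subsection{A Convex Relaxation}

Let $y_i$ represent the mean number of idle vehicles in state $i$. Let $g_e$ represent the fraction of type-$k(e)$ requests that are offered assignment $e$, and $z_e$ the rate of trips on $e$. Consider
\begin{equation}\label{eq:relax}
\begin{aligned}
\Rb=\max_{y,g,z\ge0}\quad&\sum_{e\in\A}\Lambda_{k(e)}g_e\,r_e\!\left(\frac{z_e}{\Lambda_{k(e)}g_e}\right)\\
\text{s.t.}\quad&\sum_{e:\,i(e)=i}z_e=\sum_{e:\,j(e)=i}z_e&&i\in[N],\\
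&z_e\le\Lambda_{k(e)}g_e&&e\in\A,\\
&\sum_{e:\,i(e)=i,\,k(e)=k}g_e\le y_i&&i\in[N],\ k\in\K,\\
&\sum_{e:\,k(e)=k}g_e\le1&&k\in\K,\\
&\sum_iy_i+\sum_e\tau_ez_e\le C.
\end{aligned}
\end{equation}
A term with $g_e=0$ is zero. The objective is a sum of perspectives of concave functions and hence concave. For piecewise linear $r_e$, \eqref{eq:relax} is a linear program. We call a nonnegative vector satisfying the first constraint a \emph{circulation}.

\begin{lemma}\label{lem:upper}
$\R^*\le\Rb$.
\end{lemma}

We assume $\Rb>0$, since otherwise declining every request is optimal. The next lemma selects the solution from which we build the policy. Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

\begin{lemma}\label{lem:normal}
There are a feasible solution $(y,g,z)$ of \eqref{eq:relax}, with all entries positive and the last constraint tight, and a vector $h\in\mathbb R^N$ with the following property. With
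\[
q_e=\frac{z_e}{\Lambda_{k(e)}g_e},\qquad w_e=\frac{r_e(q_e)}{q_e},\qquad \Delta_e=w_e+h_{j(e)}-h_{i(e)},
\]
we have $\sum_ez_e\Delta_e^+\ge0.99\,\Rb$ and $\sum_ez_e\Delta_e^-\le0.01\,\Rb$.
\end{lemma}

The numbers $q_e$ are our static prices, and $w_e$ is the profit per trip. Every circulation $f$ satisfies $\sum_ef_ew_e=\sum_ef_e\Delta_e$. Put $p_e=g_e/y_{i(e)}$, and let $p_{ik}$ be the sum of $p_e$ over assignments with $i(e)=i$ and $k(e)=k$. Then
\begin{equation}\label{eq:load}
p_{ik}\le1,\qquad\sum_iy_ip_{ik}\le1 .
\end{equation}

\section{The Performance of Static Prices}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that every instance of the model in Section~\ref{sec:model} with at most $m$ assignments has a policy with static prices whose expected long-run average profit is at least
\[
\frac{c}{\psi(m)}\,\Rb\ \ge\ \frac{c}{\psi(m)}\,\R^* .
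\]
If the data are rational and the $r_e$ are piecewise linear, each decision of the policy can be computed in time polynomial in $C$ and the input size.
\end{theorem}

The policy may leave vehicles unused and may decline requests that it could serve. The constant from our proof is small, so the theorem identifies the order of the worst case rather than a policy to deploy unchanged.

\medskip\noindent\textbf{Comparison to Prior Guarantees.}
The ratio $C/(C+N-1)$ for redirecting customers is of order $C/N$ when states outnumber vehicles. The ratio $1/2$ of Elmachtoub and Shi (2026) holds in that regime, but does not allow dispatch. Both are attained by policies that ignore the system state. Some use of the state is necessary here. Call a policy with static prices \emph{oblivious} if it draws an assignment for each request from a fixed distribution for its type, and loses the request if no vehicle is idle in the required state.

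\begin{proposition}\label{prop:oblivious}
For every $N$ there is an instance with $N^2$ assignments in which every oblivious policy earns at most $\R^*/\sqrt N$.
\end{proposition}

\noindent\textbf{Intuition for the Guarantee.}
The relaxation describes independent vehicles, each claiming a type-$k$ request with probability $p_{ik}$ while idle in state $i$. By \eqref{eq:load}, a typical request has at most one claim on average. But a vehicle may wait for as many as $m$ types at once, and the most crowded of them can have about $\log m/\log\log m$ claims. Slowing the vehicle to the pace of that type loses this factor. Skipping the crowded types is also dangerous, because it changes the vehicle's route, and small changes can compound along a long cycle.

The way out is that a vehicle's state holds only $\log_2m$ bits. Among many consecutive trips, only polylogarithmically many can noticeably affect the state at the end. We use this to show that a vehicle can skip a $1/\mathrm{polylog}(m)$ fraction of its assignments and still balance its flows exactly. It then needs to slow down only to the corresponding quantile of congestion, which is of order $\psi(m)$.

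\subsection{Proof of Theorem~\ref{thm:main}}

A \emph{test} at state $i$ is a probability distribution on the assignments leaving $i$. The following lemma, proved in Section~\ref{sec:reroute}, says that a few tests per state certify that a set of assignments can be nearly avoided.

\begin{lemma}\label{lem:reroute}
There are $D=O(\ell^2)$, $\delta\in(0,1)$ with $1/\delta=O(\ell^5)$, and a choice of between one and $D$ tests at each state with the following property. If $B\subseteq\A$ has mass at most $\delta$ under every test, then some circulation $f$ satisfies
\begin{equation}\label{eq:f}
\epsilon z\le f\le2z,\qquad f_e\le5\epsilon z_e\ \ (e\in B),\qquad\sum_ef_ew_e\ge\Rb/2 .
\end{equation}
\end{lemma}

Fix these tests. Let $x$ be a multiset of states, whose elements we regard as vehicles. A \emph{plan} for $x$ gives each vehicle $a$ a speed $s_a\in(0,1]$ and gives each assignment $e$ leaving its state a share $\theta_{ae}\in[\epsilon s_a,s_a]$, subject to
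\begin{align}
\sum_{a\in x}\ \sum_{e:\,k(e)=k}p_e\theta_{ae}&\le1&&\text{for every type }k,\label{eq:cap}\\
\sum_e\mu(e)\theta_{ae}&\ge(1-\delta/2)s_a&&\text{for every $a$ and every test $\mu$ at its state.}\label{eq:test}
\end{align}
Sums over $e$ here run over assignments leaving the state of $a$. Plans exist, since all speeds and shares can equal one small number. Define
\[
\Phi(x)=\min_{\text{plans for }x}\ \prod_{a\in x}\frac1{s_a},\qquad\Phi(\emptyset)=1 .
\]
This maximizes the concave function $\sum_a\ln s_a$ under linear constraints. By averaging, we can fix for each $x$ an optimal plan that treats vehicles in the same state alike. Deleting a vehicle from a plan leaves a plan, so the optimal plan for $x$ satisfies
\begin{equation}\label{eq:ratio}
\Phi(x-a)/\Phi(x)\le s_a .
\end{equation}

We next define a set $B(x)\subseteq\A$. For each state $i$, take a vehicle $a$ in state $i$ in the optimal plan for $x+i$, and put into $B(x)$ the assignments $e$ leaving $i$ with $\theta_{ae}<s_a/2$. By \eqref{eq:test} and Markov's inequality, $B(x)$ has mass at most $\delta$ under every test. Fix a circulation $f(x)$ satisfying \eqref{eq:f} for $B(x)$.

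\medskip\noindent\textbf{The policy.}
Draw $n$ uniformly from $\{1,\dots,C\}$ and use only $n$ vehicles. Each of them is either \emph{available} or \emph{committed}, and all are initially available. Let $x$ be the current multiset of states of the available vehicles.
\begin{enumerate}
\item When a type-$k$ request arrives, offer the available vehicle $a$ with an assignment $e$ of type $k$ leaving its state with probability
\begin{equation}\label{eq:offer}
p_e\,\frac{\Phi(x-a)}{\Phi(x)}\,\frac{f_e(x-a)}{5z_e},
\end{equation}
at price $q_e$. Decline with the remaining probability.
\item A vehicle that starts assignment $e$ becomes committed and starts a clock, which runs at the current speed $f_e(x)/(5z_e)$. The vehicle becomes available in state $j(e)$ when the clock reaches its realized travel time.
\end{enumerate}

Clocks run at speed at most $2/5$. A vehicle has therefore physically arrived, and its travel time is known, by the time it is released. Next, \eqref{eq:offer} is at most $p_e\theta_{ae}$, where $\theta$ is the optimal plan for $x$. Indeed, if $e\notin B(x-a)$, then \eqref{eq:f} and \eqref{eq:ratio} bound it by $2p_es_a/5\le p_e\theta_{ae}$. If $e\in B(x-a)$, they bound it by $\epsilon p_es_a\le p_e\theta_{ae}$. By \eqref{eq:cap}, the offer probabilities sum to at most one. The policy is thus well defined and nonanticipating.

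Let $X_n$ be the multiset produced by $n$ independent draws, each of which gives state $i$ with probability $y_i/C$ and nothing with the remaining probability. Put $Z_n=\E\,\Phi(X_n)$, so that $Z_0=1$.

\begin{lemma}\label{lem:stationary}
With $n$ vehicles in use, the long-run average profit of the policy satisfies
\[
\R_n\ge\frac{\Rb}{10}\cdot\frac nC\cdot\frac{Z_{n-1}}{Z_n}.
\]
\end{lemma}

\begin{proof}
Describe a vehicle by $i$ if it is available in state $i$, and by $(e,t)$ if it is committed to $e$ with $t>0$ units left on its clock. Let $\bar H_e(t)$ be the probability that the travel time exceeds $t$, and define
\[
\nu(i)=y_i/C,\qquad\nu(e,dt)=z_e\bar H_e(t)\,dt/C .
\]
This is a probability measure because the last constraint of \eqref{eq:relax} is tight. We claim that the measure with density $\Phi(x)/Z_n$ with respect to $\nu^{\otimes n}$ is stationary.

The process is piecewise deterministic, and its generator is a sum of one term per vehicle. It suffices to show that each term integrates to zero on bounded test functions that have bounded derivatives in the clocks and agree across releases (Davis 1993, Section 34; Zachary 2007 gives a computation of the same kind). Fix all vehicles but one. Let $x$ be the multiset of available vehicles among those fixed, and put $f=f(x)$. As a function of the remaining vehicle, a test function $\varphi$ satisfies $\varphi(e,0)=\varphi(j(e))$.

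In state $i$, this vehicle has weight $\Phi(x+i)y_i/C$. Since $\Lambda_{k(e)}q_ep_e=z_e/y_i$, it starts $e$ at rate $\Phi(x)f_e/(5y_i\Phi(x+i))$. In state $(e,t)$, it has weight $\Phi(x)\nu(e,dt)$, and $t$ decreases at speed $f_e/(5z_e)$. The integral of its generator term is therefore proportional to
\begin{multline*}
\sum_ef_e\left[\int\varphi(e,t)\,H_e(dt)-\varphi(i(e))-\int_0^\infty\partial_t\varphi(e,t)\,\bar H_e(t)\,dt\right]\\
=\sum_ef_e\big[\varphi(j(e))-\varphi(i(e))\big]=0 .
\end{multline*}
The first equality is integration by parts, and the second holds because $f$ is a circulation. This proves the claim.

All starting rates and clock speeds are positive and take finitely many values. The configurations in which every vehicle is available have positive stationary mass and are reachable from everywhere. They communicate by strong connectivity. The process is therefore regenerative with finite mean cycle length, and long-run averages equal stationary expectations. The stationary rate of trips on $e$ is $n\,\E[\Phi(X_{n-1})f_e(X_{n-1})]/(5CZ_n)$. Multiply by $w_e$, sum over $e$, and apply \eqref{eq:f}.
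\end{proof}

It remains to bound the normalizing constants. The next lemma is proved in the appendix by building a plan one vehicle at a time.

\begin{lemma}\label{lem:partition}
$Z_C\le K^C$ for some $K=O(\psi(m))$.
\end{lemma}

By the inequality of arithmetic and geometric means and $C!\ge(C/\mathrm e)^C$, the expected profit of the policy is
\[
\frac1C\sum_{n=1}^C\R_n\ \ge\ \frac{\Rb}{10}\left(\frac{C!}{C^CZ_C}\right)^{1/C}\ \ge\ \frac{\Rb}{10\,\mathrm eK}.
\]
With Lemma~\ref{lem:upper}, this proves the guarantee.

For the running time, the solution in Lemma~\ref{lem:normal} comes from a linear program and a shortest path computation. The tests constructed below require a cycle decomposition and polynomially many linear systems. Given $B(x)$, finding $f(x)$ is a linear program. Optimal plans need not be computed exactly. It suffices to use a deterministic algorithm that returns a symmetric plan whose product is within a factor of two of the minimum, and to use that product as $\Phi$. Then \eqref{eq:ratio} and Lemma~\ref{lem:partition} each lose a factor of two. Replacing $5$ by $10$ in both steps of the policy restores feasibility, and the stationarity computation holds for any positive $\Phi$. Each decision needs the plans of polynomially many multisets. This completes the proof of Theorem~\ref{thm:main}. \qed

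\subsection{Rerouting around Congested Assignments}\label{sec:reroute}

We first treat circulations whose entries are within a polynomial factor of each other. For a vector $\sigma$ and a set $B$, write $\sigma(B)=\sum_{e\in B}\sigma_e$.

\begin{lemma}\label{lem:core}
There is $W=O(\ell^4)$, depending only on $m$ and at least one, for which the following holds. Let $z$ be a circulation on a strongly connected directed multigraph with at most $m$ arcs, such that $z_e\ge m^{-6}\sum_{e'}z_{e'}>0$ for all $e$. Fix a root node $o$ and arc weights $d\ge0$. Then there are a partition of the arcs into $O(\ell)$ classes and a vector $\sigma\ge0$ with $\sum_e\sigma_e\le W\sum_ez_ed_e$ that have this property. Suppose that, at every node other than $o$, the set $B$ carries at most a fraction $\epsilon/(4W)$ of the outgoing flow of each class. Then some circulation $f$ satisfies
\[
f\le(1+2\epsilon)z,\qquad f_e\le3\epsilon z_e\ \ (e\in B),\qquad\sum_ef_ed_e\ge\sum_ez_ed_e-\sigma(B).
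\]
\end{lemma}

\begin{proof}
Normalize $\sum_ez_e=1$. Consider the random walk that leaves each node along an arc chosen with probability proportional to $z$, and let $E_t$ be its arc at step $t$. In the stationary walk, $E_t$ has law $z$.

\medskip\noindent\emph{Step 1: classes.}
For $T\in\{1,2,4,\dots\}$, put $\gamma=T/(T+1)$, and let $\zeta_T$ be an independent geometric variable with $\Pr(\zeta_T\ge t)=\gamma^t$ for integers $t\ge0$. Let $G_T(i,\cdot)$ be the law of the node reached from $i$ in $\zeta_T$ steps. Say that arc $e$ is \emph{remembered at scale $T$} if
\[
G_T\big(j(e),\{v:G_T(j(e),v)>4G_T(i(e),v)\}\big)>\epsilon .
\]
Let $I_e$ be the relative entropy of $G_T(j(e),\cdot)$ with respect to $G_T(i(e),\cdot)$. It is a sum of nonnegative terms of the form $a\ln(a/b)-a+b$, and such a term is at least $a/3$ when $a>4b$. Hence $I_e\ge\epsilon/3$ for every remembered arc.

The law $G_T(i,\cdot)$ is a mixture of the point mass at $i$, with weight $1-\gamma$, and the laws $G_T(j(E_0),\cdot)$, with total weight $\gamma$. The entropy of a mixture is the mean entropy of its components plus their mean relative entropy with respect to the mixture. Thus the entropy $\mathrm{Ent}(i)$ of $G_T(i,\cdot)$ satisfies
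\[
\mathrm{Ent}(i)\ge\gamma\,\E_i\big[\mathrm{Ent}(j(E_0))+I_{E_0}\big].
\]
Since $0\le\mathrm{Ent}\le\ln m$, iteration gives $\E_i\sum_{t\ge0}\gamma^{t+1}I_{E_t}\le\ln m$. Also $\gamma^{2T}\ge\mathrm e^{-2}$. From any starting node, the expected number of the first $2T$ steps that use an arc remembered at scale $T$ is therefore at most
\[
3\mathrm e^2(\ln m)/\epsilon\le\kappa:=16\ell^2 .
\]
Starting from stationarity, we get $2Tz_e\le\kappa$ for each such arc.

Define the \emph{class} $T(e)$ as the least scale at which $e$ is not remembered. It exists and is at most $\kappa m^6$, so there are $O(\ell)$ classes. An arc of class $T>1$ is remembered at scale $T/2$. Consequently, for every class $T$, including trivially $T=1$,
\begin{equation}\label{eq:count}
\E_i\sum_{t=0}^{T-1}\mathbf 1\{T(E_t)=T\}\le\kappa\qquad\text{for every node }i.
\end{equation}

\medskip\noindent\emph{Step 2: two families of paths with low congestion.}
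Let $\phi$ be a function on arcs with values in $[0,1]$ whose sum over $T$ steps has mean at most $\kappa$ from every node. We claim that the stationary walk satisfies
\begin{equation}\label{eq:back}
\sum_{t\ge0}\gamma^t\,\E\big[\phi(E_{-t})\mathbf 1\{E_0=e'\}\big]\le O(\kappa\ell)\,z_{e'}\qquad\text{for every arc }e'.
\end{equation}
Let $Y$ be the sum of $\phi$ over a block of $T$ consecutive steps. From any node, this sum reaches $2\kappa$ with probability at most $1/2$. Restarting each time it does so gives $\Pr(Y\ge r(2\kappa+1))\le2^{-r}$ for integers $r\ge0$. Since $z_{e'}\ge m^{-6}$,
\[
\E\big[Y\mathbf 1\{E_0=e'\}\big]\le(2\kappa+1)\sum_{r\ge0}\min\{z_{e'},2^{-r}\}\le(2\kappa+1)(6\ell+3)z_{e'} .
\]
Splitting the sum in \eqref{eq:back} into blocks and using $\gamma^T\le1/2$ proves the claim.

We attach two random paths to each arc $e$. Its \emph{probe} is a walk of $\zeta_{T(e)}$ steps from $i(e)$. If $i(e)\ne o$, its \emph{trail} is $e$ followed by a walk of $\zeta_{T(e)}$ steps from $j(e)$. If $i(e)=o$, its trail is $e$ followed by a walk from $j(e)$ stopped upon reaching $o$. For a suitable $W=O(\ell^4)$, every arc $e'$ satisfies
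\begin{equation}\label{eq:cong}
\sum_ez_e\,\E[\text{uses of $e'$ by the trail of $e$}]\le Wz_{e'},\qquad
\sum_ez_e\,\E[\text{uses of $e'$ by the probe of $e$}]\le Wz_{e'} .
\end{equation}
Indeed, for the trails of class $T$ that do not start at $o$, apply \eqref{eq:back} with $\phi(e)=\mathbf 1\{T(e)=T\}$. For the probes of class $T$, take $\phi(e)$ to be the probability that a step from $i(e)$ has class $T$. Both choices are admissible by \eqref{eq:count}. Then sum over the $O(\ell)$ classes. The trails starting at $o$ are the excursions of the stationary walk from $o$, so they contribute exactly $z_{e'}$.

Let $\sigma_e$ be $z_e$ times the expected total $d$-weight of the trail of $e$. By \eqref{eq:cong}, $\sum_e\sigma_e\le W\sum_ez_ed_e$. Neither the classes nor $\sigma$ depend on $B$.

\medskip\noindent\emph{Step 3: removing the flow through $B$.}
Run the stationary walk, with independent geometric variables attached to its steps. Each step $t$ then determines a trail of $e=E_t$, which is a segment of the walk. If $e\in B$, step $t$ \emph{proposes} this trail when either $i(e)=o$ or the endpoint $v$ of the trail satisfies
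\begin{equation}\label{eq:dom}
G_{T(e)}(j(e),v)\le4\,G_{T(e)}(i(e),v).
\end{equation}
By the definition of $T(e)$, this happens with conditional probability at least $1-\epsilon$. Scan the steps $t=0,\dots,M-1$ in order, and accept a proposal if step $t$ does not lie in a previously accepted trail. Accepted trails share no step, and they cover every proposing step.

Let $\rho^M_e$ be the expected number of uses of $e$ by accepted trails, divided by $M$, and let $\rho$ be a subsequential limit as $M\to\infty$. Trail lengths have finite second moments, so the expected number of covered steps from $M$ onward stays bounded. Hence
\begin{equation}\label{eq:rho}
0\le\rho\le z,\qquad\rho_e\ge(1-\epsilon)z_e\ \ (e\in B),\qquad\sum_e\rho_ed_e\le\sigma(B).
\end{equation}

The flow $\rho$ need not be a circulation, but it is nearly balanced across every cut. Fix a set $U$ of nodes, and let $\partial U$ be the set of arcs with exactly one endpoint in $U$. Let $\chi_e$ be the probability that the probe of $e$ starts and ends on opposite sides of the cut. A trail contributes at most one in absolute value to the net flow out of $U$, and contributes zero unless its ends lie on opposite sides. Trails from $o$ contribute zero. By \eqref{eq:dom}, the net flow of $\rho$ out of $U$ has absolute value at most
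\[
4\sum_{e\in B:\,i(e)\ne o}z_e\chi_e\ \le\ \frac{\epsilon}{W}\sum_ez_e\chi_e\ \le\ \epsilon\,z(\partial U).
\]
The first inequality uses the hypothesis on $B$ and the fact that $\chi_e$ depends only on $i(e)$ and $T(e)$. The second uses \eqref{eq:cong}, since a probe that ends on the other side uses an arc of $\partial U$.

By the max-flow min-cut theorem, there is a signed flow $\xi$ with $|\xi_e|\le\epsilon z_e$ that has the same net outflow as $\rho$ at every node. Put $f=z-\rho+\xi+\epsilon z$. This vector is balanced at every node, and $z-\rho\le f\le z-\rho+2\epsilon z$. The conclusions follow from \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reroute}]
Decompose $z$ into at most $m$ flows on simple directed cycles. For each integer $b$, let $z^b$ be the sum of the cycle flows with value in $(m^{-4b-4},m^{-4b}]$. Then $\sum_ez^b_e\le m^{2-4b}$, and each positive entry of $z^b$ exceeds $m^{-4b-4}$.

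Let $\mathcal P_b$ be the partition of the states into connected components of the support of $z^{b-2}+z^{b-4}+\cdots$, with isolated states as singletons. Each part is strongly connected by this support, since it is the support of a circulation. Contract the parts, keeping loops and parallel arcs. Each connected piece of the support of $z^b$ in the contracted graph satisfies the hypotheses of Lemma~\ref{lem:core}. Apply that lemma to each piece, with $d=\Delta^+$ and with a part containing the most states as root. Let $\sigma$ be the sum of the resulting vectors over all pieces and all $b$.

Whenever state $i$ lies in a non-root part of a piece, give it one test for each class in which it has outgoing $z^b$-flow, namely that flow normalized to have total mass one. In this case, the part of $\mathcal P_{b+2}$ containing $i$ also contains the root, so it is at least twice as large. This happens for at most $\ell$ values of $b$ of each parity, which gives $O(\ell^2)$ tests. Give $i$ one further test, proportional to $\sigma$ on its outgoing assignments, or arbitrary if $\sigma$ vanishes there. Put $\delta=\epsilon/(4W)$.

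Suppose $B$ has mass at most $\delta$ under every test. Summing over the states of a non-root part verifies the hypothesis on $B$ in Lemma~\ref{lem:core}. For each $b$, we obtain a flow $f^b\le(1+2\epsilon)z^b$ that is at most $3\epsilon z^b$ on $B$ and has zero net outflow from each part of $\mathcal P_b$. The last test at each state gives
\[
\sum_b\sum_ef^b_e\Delta_e^+\ \ge\ \sum_ez_e\Delta_e^+-\sigma(B)\ \ge\ (1-\epsilon/4)\sum_ez_e\Delta^+_e .
\]

Balance $f^b$ at every state by adding flow along simple directed paths inside the parts, using the support of $z^{b-2}+z^{b-4}+\cdots$. This adds at most $\sum_ef_e^b\le2m^{2-4b}$ to any arc. If $b_0$ is the least index with $z_e^{b_0}>0$, the total added to $e$ over all $b$ is at most
\[
\sum_{b\ge b_0+2}2m^{2-4b}\le4m^{-4b_0-6}\le4m^{-2}z_e\le\epsilon z_e .
\]
Let $f$ be the sum of all the $f^b$, all the added flow, and $\epsilon z$. It is a circulation with $\epsilon z\le f\le(1+4\epsilon)z\le2z$, and $f\le5\epsilon z$ on $B$. Finally, Lemma~\ref{lem:normal} gives
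\[
\sum_ef_ew_e=\sum_ef_e\Delta_e\ge(1-\epsilon/4)\,0.99\,\Rb-0.02\,\Rb\ge\Rb/2.\qedhere
\]
\end{proof}

\section{Tightness and Hardness of Approximation}

The upper bound used the fact that a vehicle has little memory. The lower bounds use that memory to make a vehicle depend on many request types at once. The instances have linear profit functions, so pricing plays no role in them. They use general counters as states, and we do not claim the same lower bounds for special structures such as a single battery level.

Let $\F$ be an indexed family of nonempty subsets, called \emph{bundles}, of a finite ground set equal to their union. A \emph{fractional packing} is a vector $s\in\mathbb R_+^{\F}$ with $\sum_{F\ni k}s_F\le1$ for every element $k$. Its value is $\sum_Fs_F$. Let $\pack_C(\F)$ be the largest value of a fractional packing with at most $C$ nonzero entries.

\begin{lemma}\label{lem:embed}
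Suppose every bundle has at most $L$ elements. There is an instance with $C$ vehicles, linear profit functions, deterministic travel times, and at most $|\F|(L+1)^{L+1}$ assignments, constructible in time polynomial in its size, such that:
\begin{enumerate}
\item[(i)] $\R^*\le3\pack_C(\F)$.
\item[(ii)] If $\F$ has $C$ pairwise disjoint bundles, then $\R^*\ge C/2$.
\item[(iii)] If $\F$ has a fractional packing of value $C$, then $\Rb\ge C/2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:gap}
For every sufficiently large $m$, there is an instance with at most $m$ assignments and $\Rb/\R^*=\Omega(\psi(m))$.
\end{theorem}

\begin{proof}
For an integer $b\ge2$, take $C=b$ and bundles indexed by $[b^2]$. The ground set consists of all $b$-element subsets of $[b^2]$, and bundle $u$ consists of the subsets containing $u$. Any $b$ bundles share an element, so $\pack_C(\F)=1$. Each element lies in exactly $b$ bundles, so the constant vector $1/b$ is a fractional packing of value $C$. Lemma~\ref{lem:embed} gives $\Rb/\R^*\ge b/6$. We may take $L=b^{2b}$, so the double logarithm of the number of assignments is $O(b\ln b)$. Thus $b$ can be a sufficiently small constant multiple of $\psi(m)$.
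\end{proof}

For piecewise linear profits, Theorem~\ref{thm:main} shows that one linear program approximates $\R^*$ within a factor $O(\psi(m))$. Our last result matches this order.

\begin{theorem}\label{thm:hard}
The following hold even with linear profit functions, deterministic travel times, and $C\le m=|\A|$.
\begin{enumerate}
\item[(i)] Approximating $\R^*$ within any fixed constant factor is NP-hard.
\item[(ii)] There is a constant $c'>0$ such that no polynomial-time algorithm approximates $\R^*$ within a factor $c'\psi(m)$ for all large $m$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
A label cover instance consists of a bipartite graph $(U,V,E)$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following standard consequence of the PCP theorem and parallel repetition (Arora et al.\ 1998, Raz 1998; see Feige 1998 for the regular form). Given an integer $b\ge2$ and a 3SAT formula of size $n$, one can construct in time $n^{O(\log b)}$ a biregular label cover instance whose degrees and label sets have size $b^{O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $b^{-2}$ of the edges.

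Set $C=|U|$. The ground set has one element for each $u\in U$. It also has an element $(v,S)$ for each $v\in V$ and each set $S$ of $b$ pairs $(u,\lambda)$ in which the $u$ are distinct neighbors of $v$ and the $\lambda$ are distinct labels in $\Sigma_V$. For $u\in U$ and $\alpha\in\Sigma_U$, the bundle $F_{u,\alpha}$ contains $u$ and every $(v,S)$ with $(u,\pi_{uv}(\alpha))\in S$. Discard elements that lie in no bundle. Every bundle has size at most $L=b^{O(b)}$. Apply Lemma~\ref{lem:embed}.

If a labeling satisfies every edge, it selects one bundle for each $u$. These bundles are pairwise disjoint, because all neighbors of $v$ project to the same label. Hence $\R^*\ge C/2$.

Conversely, suppose a fractional packing with at most $C$ nonzero entries has value greater than $4C/b$. Entries below $2/b$ sum to at most $2C/b$, and the entries belonging to one vertex $u$ sum to at most one. More than $2C/b$ vertices $u$ therefore have a label $\alpha$ whose bundle has weight at least $2/b$. Give each of these vertices such a label. The labeled neighbors of any $v$ project to fewer than $b$ distinct labels, since otherwise some element $(v,S)$ would have load at least two. Give $v$ the most frequent projection. By regularity, this satisfies more than a fraction $2/b^2$ of the edges. So an unsatisfiable formula gives $\pack_C(\F)\le4C/b$ and $\R^*\le12C/b$.

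The two cases differ by a factor $b/24$, and the reduction takes time $n^{O(\log b)}\exp(b^{O(b)})$. Constant $b$ proves (i). For (ii), let $b$ be a sufficiently small constant multiple of $\psi(n)$, rounded down, so that the factor $\exp(b^{O(b)})$ is at most $n$. The running time and $m$ are then $n^{O(\log\log\log n)}$. It follows that $\psi(m)=O(b)$, so $c'\psi(m)<b/24$ for a sufficiently small constant $c'$.
\end{proof}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix a policy and a horizon $T$. Let $y_i$ be the expected time-average number of idle vehicles in state $i$. Let $\Lambda_{k(e)}g_eT$ be the expected number of offers of $e$, and $z_eT$ the expected number accepted. The second and fourth constraints of \eqref{eq:relax} are immediate. The expected number of type-$k$ arrivals that find an idle vehicle in state $i$ is $\Lambda_k$ times the expected time during which there is one. This is at most $\Lambda_kTy_i$, which gives the third constraint. Flow balance holds up to $C/T$. By Jensen's inequality, the expected profit per unit time is at most the objective of \eqref{eq:relax}.

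Let $\tau_e^M$ be the mean of the travel time truncated at $M$. The first $M$ time units of every trip started by time $T$ lie in $[0,T+M]$, so $\sum_iy_i+\sum_e\tau_e^Mz_e\le C(1+M/T)$. Let $T\to\infty$ along a subsequence that attains the limit superior of the profit and on which $(y,g,z)$ converges. Then let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Take an optimal solution. Where $z_e=0$, set $g_e=0$ and $q_e=1$, which does not change the objective. Elsewhere, define $q_e$ as in the statement. With $q$ fixed, the objective is $\sum_ez_ew_e$. Reducing $z$ around a cycle in its support, and reducing $g$ in proportion, preserves feasibility. So no such cycle has negative total $w$-weight. Shortest path distances then give $h$ with $\Delta_e\ge0$ on the support, and $\sum_ez_e\Delta_e=\Rb$.

By strong connectivity, there is a positive circulation. A small enough multiple of it extends to a positive feasible solution with the same $q$. Mixing in this solution with a sufficiently small weight gives both inequalities. Finally, increase $y_1$ until the last constraint is tight.
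\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oblivious}]
Take one vehicle, $N$ states, and $N$ types, each of rate $1/N$. Type $k$ can be served from every state and leads to state $k$, with zero travel time and $r_e(q)=q$. Serving every request gives $\R^*=1$.

Under an oblivious policy, the vehicle is a finite Markov chain. Let $\alpha$ be any of its stationary distributions, and let $\lambda_i$ be the rate of willing customers directed to state $i$, so that $\sum_i\lambda_i\le1$. The trip rate $\alpha_i\lambda_i$ out of $i$ equals the trip rate into $i$, which is at most $1/N$. By the Cauchy--Schwarz inequality, the profit is $\sum_i\alpha_i\lambda_i\le N^{-1/2}\sum_i\sqrt{\alpha_i\lambda_i}\le N^{-1/2}$.
\end{proof}

To prove Lemma~\ref{lem:partition}, we first show how to allocate the request streams sequentially.

\begin{lemma}\label{lem:barrier}
Suppose each state has between one and $D'$ tests. Let $\delta'\in(0,1)$ and $\beta=\max\{3,\ln(D'/\delta')\}$. There is a rule that examines the $C$ draws defining $X_C$ in order and gives each vehicle $a$ a number $s_a>0$ and a set $B_a$ of assignments leaving its state, such that:
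\begin{enumerate}
\item[(i)] $B_a$ has mass at most $\delta'$ under each test at the state of $a$.
\item[(ii)] $\sum_a\sum_{e\notin B_a:\,k(e)=k}p_es_a\le1/2$ for every $k$, where $e$ ranges over assignments leaving the state of $a$.
\item[(iii)] Given the earlier draws, the mean of $1/s_a$, taken as zero for an empty draw, is at most $48\beta/\ln\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_{ik}$ be the total mass that the tests at $i$ give to assignments of type $k$. Put $\bar\mu_k=\sum_i(y_i/C)\mu_{ik}$, so that $0<\sum_k\bar\mu_k\le D'$. Let $\eta=(\ln\beta)/(4\beta)$. Since $\eta<0.1$ and $\beta\ge3$,
\[
(1-\eta)^{-\beta-1}\le\exp\!\big((\beta+1)\eta/(1-\eta)\big)\le\sqrt\beta .
\]

Maintain an unused capacity $u_k$ for each type, initially $1/4$. Before each draw, add $1/(4C)$ to every $u_k$. If the draw gives a vehicle $a$ in state $i$, use the updated capacities to set
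\begin{equation}\label{eq:speed}
\frac1{s_a}=4C\sqrt\beta\,\frac{\sum_k\bar\mu_kp_{ik}u_k^{-\beta-1}}{\sum_k\bar\mu_ku_k^{-\beta-1}}
+\frac1\eta\left(\frac1{\delta'}\sum_k\mu_{ik}u_k^{-\beta}\right)^{1/\beta}.
\end{equation}
Let $B_a$ consist of the assignments leaving $i$ whose type has $s_a>\eta u_k$. For every other type, subtract $p_{ik}s_a\le\eta u_k$ from $u_k$.

Capacities stay positive, and each type receives $1/2$ in total, which proves (ii). The second term of \eqref{eq:speed} gives $\sum_k\mu_{ik}(s_a/(\eta u_k))^\beta\le\delta'$, which proves (i).

For (iii), consider $\Gamma=\sum_k\bar\mu_ku_k^{-\beta}$. In the next two estimates, $u$ denotes the capacities after the addition and before the subtraction. By convexity, the addition lowers $\Gamma$ by at least
\[
\frac{\beta}{4C}\sum_k\bar\mu_ku_k^{-\beta-1},
\]
and the subtraction raises it by at most
\[
\beta(1-\eta)^{-\beta-1}s_a\sum_k\bar\mu_kp_{ik}u_k^{-\beta-1}.
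\]
By the first term of \eqref{eq:speed}, the rise is at most the fall. Hence $\Gamma\le4^\beta D'$ throughout.

By \eqref{eq:load}, the conditional mean of $p_{ik}$ is at most $1/C$, so the first term of \eqref{eq:speed} has mean at most $4\sqrt\beta$. By Jensen's inequality, the second has mean at most $\eta^{-1}(\Gamma/\delta')^{1/\beta}\le16\mathrm e\beta/\ln\beta$. The sum is at most $48\beta/\ln\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Apply Lemma~\ref{lem:barrier} twice to the same draws. First use the tests of Lemma~\ref{lem:reroute} with $\delta'=\delta/2$, obtaining $s'_a$ and $B_a$. Here $\beta=O(\ln\ell)$, so $1/s'_a$ has conditional mean $O(\psi(m))$. Then use only the uniform test at each state, with $\delta'=1/(2m)$, obtaining $s''_a$. In this second application the excluded sets are empty, and $1/s''_a$ has conditional mean at most $48\ln(2m)\le48\ell$. Define
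\[
\frac1{s_a}=1+\frac1{s'_a}+\frac{\epsilon}{s''_a},\qquad
\theta_{ae}=\begin{cases}s_a,&e\notin B_a,\\ \epsilon s_a,&e\in B_a.\end{cases}
\]
Since $s_a\le s'_a$ and $\epsilon s_a\le s''_a$, the two instances of (ii) give \eqref{eq:cap}. Property (i) gives \eqref{eq:test}. So this is a plan for $X_C$, and $\Phi(X_C)\le\prod_a1/s_a$. Count an empty draw as a factor of one. Each of the $C$ factors is determined by the draws so far and has conditional mean at most $K=O(\psi(m))$ given the earlier draws. Successive conditioning gives $Z_C\le K^C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Create one request type for each ground element and one switching type, all with rate one. A state is a bundle $F$ together with a vector of counters in $\{0,\dots,L\}^F$, not all equal to $L$. A vehicle can serve type $k\in F$ when counter $k$ is below $L$. This takes no time and increments that counter. If all counters would now equal $L$, they are reset to zero, and we say that the vehicle completes a \emph{round}. Assignments that complete a round have $r_e(q)=Lq$, and all others have $r_e=0$.

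Order the bundles cyclically. A vehicle with all counters zero can use a switching request to move to the zero state of the next bundle, with deterministic travel time $S=|\K|+CL$. The state graph is strongly connected and has at most $|\F|(L+1)^{L+1}$ arcs.

(i) Consider a half-open time window of length $S$. Each vehicle increments the counters of at most one bundle during the window. Let $M$ be the largest number of arrivals of any one type in the window. Bounding the largest deviation by the root of the sum of squared deviations gives $\E M\le S+\sqrt{|\K|S}\le2S$. A vehicle $a$ that completes $d_a$ rounds in the window serves at least $L(d_a-1)^+$ requests of each type in its bundle during the window. If $M>0$, the numbers $L(d_a-1)^+/M$, summed by bundle, form a fractional packing with at most $C$ nonzero entries. The profit in the window is therefore at most $M\pack_C(\F)+CL$. Since $\pack_C(\F)\ge1$, its mean is at most $3S\pack_C(\F)$.

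(ii) Consider one vehicle that stays with a bundle and serves every request it can. The length of a round is the maximum of at most $L$ Erlang variables, each with mean and variance $L$. Its mean is at most $L+\sqrt{L\cdot L}=2L$, so the vehicle earns at least $1/2$ per unit time. Given $C$ disjoint bundles, move one vehicle to each in finite expected time. The vehicles then never compete.

(iii) As in Lemma~\ref{lem:upper}, the long-run averages of the single vehicle in (ii) give a feasible solution of \eqref{eq:relax} for one vehicle. It has value at least $1/2$ and uses only types in its bundle. Add these solutions with the weights of the fractional packing. The result is feasible for $C$ vehicles and has value at least $C/2$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aminian MR, Niazadeh R, Nuti P (2026) Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.

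Aouad A, Sarita\c{c} \"O (2022) Dynamic stochastic matching under limited time. \emph{Operations Research} 70(4).

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45(3).

Banerjee S, Freund D, Lykouris T (2022) Pricing and optimization in shared vehicle systems: An approximation framework. \emph{Operations Research} 70(3).

Banerjee S, Kanoria Y, Qian P (2018) State dependent control of closed queueing networks with application to ride-hailing. arXiv:1803.04959.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41(6).

Benjaafar S, Shen X (2023) Pricing in on-demand and one-way vehicle-sharing networks. \emph{Operations Research} 71(5).

Benjamini I, Duminil-Copin H, Kozma G, Yadin A (2015) Disorder, entropy and harmonic functions. \emph{Annals of Probability} 43(5).

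Bonald T, Prouti\`ere A (2003) Insensitive bandwidth sharing in data networks. \emph{Queueing Systems} 44(1).

Chekuri C, Khanna S (2004) On multidimensional packing problems. \emph{SIAM Journal on Computing} 33(4).

Chuzhoy J, Guruswami V, Khanna S, Talwar K (2007) Hardness of routing with congestion in directed graphs. \emph{Proceedings of the 39th ACM Symposium on Theory of Computing}.

Davis MHA (1993) \emph{Markov Models and Optimization} (Chapman \& Hall).

Elmachtoub AN, Shi J (2026) Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

Feige U (1998) A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45(4).

Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. \emph{Management Science} 70(8).

Kessel K, Saberi A, Shameli A, Wajc D (2022) The stationary prophet inequality problem. \emph{Proceedings of the 23rd ACM Conference on Economics and Computation}.

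Massouli\'e L (2007) Structural properties of proportional fairness: Stability and insensitivity. \emph{Annals of Applied Probability} 17(3).

Papadimitriou CH, Tsitsiklis JN (1999) The complexity of optimal queuing network control. \emph{Mathematics of Operations Research} 24(2).

Raz R (1998) A parallel repetition theorem. \emph{SIAM Journal on Computing} 27(3).

Varma SM, Castro F, Maguluri ST (2023) Electric vehicle fleet and charging infrastructure planning. arXiv:2306.10178.

Waserhole A, Jost V (2016) Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. \emph{EURO Journal on Transportation and Logistics} 5(3).

Whittle P (1985) Partial balance and insensitivity. \emph{Journal of Applied Probability} 22(1).

Zachary S (2007) A note on insensitivity in stochastic networks. \emph{Journal of Applied Probability} 44(1).

\endgroup
\end{document}
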